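# FINITE ELEMENT ERROR ESTIMATES FOR STATE-CONSTRAINED CONTROL PROBLEMS WITH ROUGH COEFFICIENTS AND CONSTANT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the piecewise linear finite element approximation of a linear-quadratic elliptic control problem with constant pointwise bounds on the state. The coefficients are only bounded and measurable, and the domain is any Lipschitz polygon or polyhedron. The meshes are shape regular and at most algebraically graded, and no discrete maximum principle is assumed. We prove that the controls converge in $L^2(\Omega)$ at the worst-case energy-norm rate of the state and adjoint equations, up to a logarithmic factor. For $C^{0,\beta}$ coefficients on a convex domain, the error is $O(h^{\min\{1,2\beta\}}|\log h|^{1/2})$. For $\beta\le 1/2$ this exponent is optimal over that class, and it is twice what the usual argument can give. The optimal control also depends Lipschitz continuously on the diffusion matrix, from $L^\infty$ to $L^2$.

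**Mathematics Subject Classification.** 49K20, 49K40, 49M25, 65N15, 65N30.

**Keywords and phrases.** Optimal control, state constraints, measurable coefficients, discrete De Giorgi estimate, error estimates.

## 1. Introduction

We consider the problem

$$
(\mathrm P)\qquad \min_{u\in L^2(\Omega)}\ \frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx\quad\text{subject to}\quad a\le y_u\le b\ \text{ in }\Omega,
$$

where $a<0<b$ are constants and $y_u$ solves

$$
-\operatorname{div}(M\nabla y)+a_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Let $\bar u$ and $\bar y$ be the optimal control and state. We write $y_h(u)$ for the linear finite element solution of (1.1), and $\bar u_h$ for the optimal control of the discrete problem with nodal constraints.

The multiplier of the state constraint is a measure [6]. The usual analysis pairs it with the discretization error of the state. The resulting bound for $\|\bar u-\bar u_h\|_{L^2}$ contains the term $\|\bar y-y_h(\bar u)\|_{L^\infty}^{1/2}$. This has two drawbacks: sharp maximum norm estimates need regular coefficients, and the square root halves their order.

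Casas, Mateos and Vexler [8] proved that $\bar u$ is bounded and that the multiplier lies in $H^{-1}(\Omega)$. Their theorem holds for measurable coefficients on Lipschitz domains. They derived from it the order $h|\log h|$, but only for convex domains, coefficients with Hölder continuous derivatives, and quasi-uniform meshes. We show that their regularity theorem yields error estimates without these three hypotheses, and that it can also remove the square root.

Let $\eta$ be the worst energy-norm approximation error for the state and adjoint equations with right-hand sides in the unit ball of $L^2(\Omega)$. On fine, shape-regular and algebraically graded meshes in dimensions 2 and 3, we prove

$$
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le C\eta\,|\log\eta|^{1/2} \tag{1.2}
$$

for every measurable, uniformly elliptic $M$. If $\Omega$ is convex and $M\in C^{0,\beta}(\bar\Omega)$, we obtain

$$
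\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch^{\min\{1,2\beta\}}|\log h|^{1/2}. \tag{1.3}
$$

For $\beta\le1/2$, the exponent $2\beta$ cannot be improved even when the constraints are inactive. In that range the state constraints therefore cost at most a logarithm. Coefficients this rough are typical of random media [9]. Finally, the optimal controls of two measurable matrices $M$ and $\tilde M$ satisfy

$$
\|\bar u-\tilde u\|_{L^2(\Omega)}\le C\|M-\tilde M\|_{L^\infty(\Omega)}. \tag{1.4}
$$

None of these results requires an assumption on the active set.

The proofs rest on one observation. The state error need only be small compared with the distance $w=\min\{b-\bar y,\bar y-a\}$ from the bounds, and part of it can be cancelled by a small change of the control. We construct this change from the Galerkin projection for a Schrödinger operator whose potential is a regularization of $1/w$.

Error estimates for pointwise state constraints go back to Deckelnick and Hinze [10] and Meyer [17]; see [7] for convergence without rates. Brenner, Gedicke and Sung [4] obtain estimates of up to first order for the Laplacian. For finitely many constraints the square root can be avoided [16]. Griesse [14] proved Lipschitz stability for perturbations that leave the differential operator unchanged. We know of no earlier rate for the standard discretization of (P) with measurable coefficients, and of no estimate like (1.4). Unlike [8], we treat only constant bounds, a linear equation and no control constraints. For measurable $M$, the hypothesis that [8] places on the bounds generally fails even for affine functions.

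We also need a uniform Hölder estimate for finite element solutions. Aguilera and Caffarelli [1] and Diening, Scharle and Süli [12] prove such estimates under sign conditions on the stiffness matrix. In the plane, one can use the discrete Meyers estimate [5]. We give a proof without sign conditions that also covers dimension three. It combines the compactness method of Avellaneda and Lin [2] with the div-curl argument of Murat and Tartar [18].

Section 2 collects the hypotheses and the properties of the optimal solution. The discrete Hölder estimate is proved in Section 3, and the corrected control is constructed in Section 4. Sections 5 and 6 contain the proofs of (1.2)–(1.4). Section 7 shows that the exponent in (1.3) is optimal for $\beta\le1/2$.

## 2. Assumptions and preliminary results

The following two assumptions are in force throughout.

**Assumption 2.1.** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded polygonal or polyhedral domain whose boundary $\Gamma$ is locally a Lipschitz graph. The matrix $M$, not necessarily symmetric, and the function $a_0$ are measurable. For some $0<\lambda\le\Lambda$,

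$$
M\xi\cdot\xi\ge\lambda|\xi|^2,\qquad |M\xi|\le\Lambda|\xi|,\qquad 0\le a_0\le\Lambda
$$

almost everywhere and for all $\xi\in\mathbb R^n$. Moreover, $y_d\in L^2(\Omega)$, $\nu>0$, and $a<0<b$ are constants.

**Assumption 2.2.** $\mathcal T_h$ is a conforming simplicial mesh of $\bar\Omega$, with element diameters $h_T$ and $h=\max h_T$. There are $\kappa\ge1$ and $0\le\gamma<1$ such that each $T$ contains a ball of radius $h_T/\kappa$ and

$$
h_T\le\kappa\,h_{T'}\big(1+\operatorname{dist}(T,T')/h_{T'}\big)^\gamma\qquad\forall\,T,T'\in\mathcal T_h. \tag{2.1}
$$

The case $\gamma=0$ is that of quasi-uniform meshes. The usual isotropic gradings toward corners and edges also satisfy (2.1). Geometric refinement does not.

Unless stated otherwise, positive constants such as $C$ and $c$ depend only on $\Omega,\lambda,\Lambda,\kappa,\gamma,a,b,\nu$ and an upper bound for $\|y_d\|$. Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. Functions in $H_0^1(\Omega)$ are extended by zero. We put

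$$
Lz=-\operatorname{div}(M\nabla z),\qquad \mathcal B(z,\zeta)=\int_\Omega M\nabla z\cdot\nabla\zeta\,dx,\qquad D(L)=\{z\in H_0^1(\Omega):Lz\in L^2(\Omega)\}.
$$

For a ball $B_r=B_r(x)$ we write

$$
[v]_r=[v]_{x,r}=r^{-n/2}\|v\|_{L^2(B_r\cap\Omega)},\qquad m(z;r)=r[\nabla z]_r+r^2[Lz]_r .
$$

Fix $r_0\le1$ such that, for $x\in\bar\Omega$ and $r\le3r_0$, the set $\Omega\cap B_r$ is either $B_r$ or, after a rotation, the part of $B_r$ above a graph with uniformly bounded Lipschitz constant.

Let $S:L^2(\Omega)\to C_0(\Omega)$ be the map $u\mapsto y_u$. We use three standard facts from the De Giorgi–Nash–Moser theory [13, Chap. 8]. First, $\|Su\|_{C^\alpha(\bar\Omega)}\le C\|u\|$ for some $\alpha\in(0,1/2]$. Second, if $B_R(x)\subset\Omega$ and $z\in H^1(B_R)$, then

$$
\sup_{B_{R/2}}|z|+R^\alpha|z|_{C^\alpha(B_{R/2})}\le C\big([z]_R+R^2[Lz]_R\big). \tag{2.2}
$$

Third, if in addition $z\ge0$ in $B_R$, then

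$$
\sup_{B_{R/4}}z\le C\big(z(x)+R^2\|Lz\|_{L^\infty(B_R)}\big). \tag{2.3}
$$

Problem (P) has a unique solution. Since $u=0$ is admissible, $\|\bar u\|\le C$, and so $\|\bar y\|_{C^\alpha(\bar\Omega)}\le C$. Set

$$
w=\min\{b-\bar y,\ \bar y-a\},\qquad w_0=\tfrac12\min\{-a,b\}.
$$

There is $d_0\ge c$ such that $w(x)\ge w_0$ whenever $\operatorname{dist}(x,\Gamma)<d_0$, and such that $\{\bar y=a\}$ and $\{\bar y=b\}$ are at least $d_0$ apart.

The control $u=0$ is a Slater point. Hence there is a measure $\bar\mu$ with

$$
\begin{gathered}
\nu\bar u+\bar\varphi=0,\qquad \bar\varphi=S^*(\bar y-y_d+\bar\mu),\\
\operatorname{supp}\bar\mu^+\subset\{\bar y=b\},\qquad \operatorname{supp}\bar\mu^-\subset\{\bar y=a\};
\end{gathered}\tag{2.4}
$$

see [6, 8]. Multiplying the first equation by $\bar u$ gives

$$
2w_0\,|\bar\mu|(\Omega)\le\langle\bar\mu,\bar y\rangle=-\nu\|\bar u\|^2-(\bar y-y_d,\bar y)\le\tfr14\|y_d\|^2. \tag{2.5}
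$$

Let $\Phi(x)=|x|^{-1}$ if $n=3$, and $\Phi(x)=\log(2\operatorname{diam}\Omega/|x|)$ if $n=2$. The next result is [8, Thm. 3.1] with the dependence of the constants made explicit. We recall the argument for that purpose.

**Theorem 2.3.** *We have*

$$
\|\bar u\|_{L^\infty(\Omega)}+\sup_{x\in\bar\Omega}\int\Phi(x-\xi)\,d|\bar\mu|(\xi)\le C, \tag{2.6}
$$

$$
|\langle\bar\mu,z\rangle|\le C\|\nabla z\|\qquad\forall z\in H_0^1(\Omega)\cap C_0(\Omega). \tag{2.7}
$$

*Proof.* Write $\bar\varphi=\varphi_0+\varphi_+-\varphi_-$, where $\varphi_\pm$ are the lower semicontinuous Green potentials of $\bar\mu^\pm$ for $L^*$. Since $L^*\varphi_0=\bar y-y_d-a_0\bar\varphi$, we have $|\varphi_0|\le C$.

For a pole $\xi$ with $\operatorname{dist}(\xi,\Gamma)\ge d_0$, the Green function is at most $C\Phi(x-\xi)$. It is at least $c\Phi(x-\xi)$ if also $\operatorname{dist}(x,\Gamma)\ge d_0$; see [21] and [8, Lem. 3.2]. Near $\operatorname{supp}\bar\mu^+$ we therefore have $\varphi_-\le C$ and

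$$
L(b-\bar y)\ge\nu^{-1}\varphi_+-C_1 .
$$

If $\varphi_+>\nu C_1$ at a point of $\operatorname{supp}\bar\mu^+$, then $b-\bar y$ is a strict supersolution near one of its minima. This contradicts the strong minimum principle.

Hence $\Phi*\bar\mu^+\le C$ on $\operatorname{supp}\bar\mu^+$. For any $x\in\bar\Omega$, let $x'$ be a nearest point of this support. Then $\Phi(x-\xi)\le2\Phi(x'-\xi)$ for all $\xi$ in the support, so the bound holds in $\bar\Omega$. The same argument applies to $\bar\mu^-$, and (2.6) follows. By (2.5) and (2.6), $|\bar\mu|$ has bounded energy, which gives (2.7). □

The next lemma says that the optimal state is flat wherever it is close to a bound.

**Lemma 2.4.** *For $x\in\bar\Omega$ and $r>0$,*

$$
\operatorname*{osc}_{B_r(x)}\bar y+m(\bar y;r)\le C\big(r^2+r^\alpha w(x)^{1-\alpha/2}\big)\le C\big(r^2+w(x)\big). \tag{2.8}
$$

*Proof.* By (2.6), $|L\bar y|\le C$. We first show that $\operatorname{osc}_{B_r}\bar y\le C(r^2+w(x))$. This is trivial if $\operatorname{dist}(x,\Gamma)<d_0$ or $r\ge d_0/4$. Otherwise, apply (2.3) to whichever of $b-\bar y$ and $\bar y-a$ is smaller at $x$.

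This gives the oscillation bound in (2.8) for $r^2\ge w(x)$. Let $r^2<w(x)$. If $w(x)\ge\min\{w_0,d_0^2/4\}$, use the global Hölder estimate. If not, apply (2.2) to $\bar y-\bar y(x)$ with $R=2\sqrt{w(x)}$.

Finally, Caccioppoli's inequality gives $m(\bar y;r)\le C(\operatorname{osc}_{B_{2r}}\bar y+r^2)$. The second inequality in (2.8) is Young's inequality. □

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $I_h$ be nodal interpolation. Let $Y_h(B)$ consist of the functions in $Y_h$ supported in $\bar B$. Define $S_hu=y_h(u)\in Y_h$ by

$$
\mathcal B(S_hu,\zeta)+(a_0S_hu,\zeta)=(u,\zeta)\qquad\forall\zeta\in Y_h .
$$

Problem $(\mathrm P_h)$ is (P) with $S$ replaced by $S_h$. Its solution $\bar u_h$ belongs to $Y_h$, and its constraints are equivalent to constraints at the nodes. It is therefore the discretization used in [8].

We measure the quality of $Y_h$ by two numbers. They are the smallest $\eta\ge h$ and $\ell\ge h$ such that, for all $z\in D(L)$,

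$$
\inf_{\zeta\in Y_h}\|\nabla(z-\zeta)\|\le\eta\|Lz\|, \tag{2.9}
$$

$$
\inf_{\zeta\in Y_h}\|\nabla(z-\zeta)\|\le\ell\|Lz\|+\sqrt\ell\,\|\nabla z\|, \tag{2.10}
$$

and such that the same inequalities hold for $L^*$. Since $\|\nabla z\|\le C\|Lz\|$,

$$
\max\{h,c\eta^2\}\le\ell\le\eta. \tag{2.11}
$$

For fixed $M$, we have $\eta\to0$ as $h\to0$, because the solution operators are compact from $L^2(\Omega)$ to $H_0^1(\Omega)$; cf. [20]. Céa's lemma and the Aubin–Nitsche argument give

$$
\|(S-S_h)g\|+\eta\|\nabla(S-S_h)g\|\le C\eta^2\|g\|. \tag{2.12}
$$

## 3. A regularity result for the discrete states

This section establishes a finite element version of De Giorgi's theorem. We decrease $\alpha$ if necessary.

**Theorem 3.1.** *Let $x\in\bar\Omega$, $2h\le R\le r_0$ and $f\in L^2(\Omega)$. Suppose that $v\in Y_h$ satisfies*

$$
\mathcal B(v,\zeta)=(f,\zeta)\qquad\forall\zeta\in Y_h(B_R). \tag{3.1}
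$$

*Then*

$$
r[\nabla v]_r\le C(r/R)^\alpha\big(R[\nabla v]_R+R^2[f]_R\big)\qquad\text{for }0<r\le R. \tag{3.2}
$$

*In particular, if $h\le r_0/2$, then*

$$
\|S_hu\|_{C^\alpha(\bar\Omega)}\le C\|u\|\qquad\forall u\in L^2(\Omega). \tag{3.3}
$$

The proof uses two lemmas. The first is a discrete Caccioppoli inequality, obtained by the superapproximation argument of [11].

**Lemma 3.2.** *Suppose that all elements meeting $B_r$ have diameter at most $h'\le r/8$. Let $v\in t+Y_h$, where the constant $t$ is zero unless $B_r\subset\Omega$. If $0\le W\in L^\infty(\Omega)$ and*

$$
\mathcal B(v,\zeta)+(Wv,\zeta)=(f,\zeta)\qquad\forall\zeta\in Y_h(B_r),
$$

*then*

$$
[\nabla v]_{r/2}^2+[W^{1/2}v]_{r/2}^2\le C\Big(r^{-2}+\frac{h'}r\|W\|_{L^\infty(B_r\cap\Omega)}\Big)[v]_r^2+C[f]_r[v]_r .
$$

*Proof.* Let $\phi$ be a standard smooth cutoff, equal to 1 on $B_{r/2}$ and supported in $B_{3r/4}$. Then $\zeta=I_h(\phi^2v)\in Y_h(B_r)$. Put $e=\phi^2v-\zeta$. As $v$ is affine on each element $T$,

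$$
\|e\|_{L^2(T)}+h_T\|\nabla e\|_{L^2(T)}\le Ch_T^2\big(r^{-2}\|v\|_{L^2(T)}+r^{-1}\|\phi\nabla v\|_{L^2(T)}\big).
$$

The inverse inequality $h_T\|\nabla v\|_{L^2(T)}\le C\|v\|_{L^2(T)}$ now yields

$$
[e]_r\le C\frac{h'}r[v]_r,\qquad r^{-n}|\mathcal B(v,e)|\le C[v]_r\big(r^{-2}[v]_r+r^{-1}[\phi\nabla v]_r\big).
$$

Insert $\zeta=\phi^2v-e$ in the equation, and use ellipticity and Young's inequality. □

**Lemma 3.3.** *There are $\alpha\in(0,1/2]$ and $\theta,\delta\in(0,1/8)$ with the following property. Let $x\in\bar\Omega$ and $r\le r_0$, and suppose that all elements meeting $B_r$ have diameter at most $\delta r$. If $v\in Y_h$ satisfies (3.1) with $R=r$, then $N(s)=s[\nabla v]_s$ satisfies*

$$
N(\theta r)\le\theta^\alpha\max\{N(r),\ \delta^{-1}r^2[f]_r\}.
$$

*Proof.* We specify $\alpha$ and $\theta$ at the end, in terms of constants that do not depend on them. Suppose that no $\delta$ works. After rescaling, rotating and normalizing, we obtain domains $\Omega_k$, matrices $M_k$, meshes of size at most $1/k$ in $B_1$, and discrete solutions $v_k$ with

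$$
[\nabla v_k]_1\le1,\qquad [f_k]_1\le1/k,\qquad \theta[\nabla v_k]_\theta>\theta^\alpha. \tag{3.4}
$$

*Step 1: compactness.* Along a subsequence, one of two cases occurs.

- If $B_{1/2}\subset\Omega_k$ for all $k$, subtract from $v_k$ its mean over $B_1$ and put $D=B_{1/2}$.
- If $B_{1/2}\not\subset\Omega_k$ for all $k$, then $|B_1\setminus\Omega_k|\ge c$, and we may assume that the graphs bounding $\Omega_k$ converge uniformly. Let $D$ be the part of $B_{1/2}$ above the limit graph.

In both cases Poincaré's inequality gives $\|v_k\|_{H^1(B_1)}\le C$. We may assume that $v_k\to v$ weakly in $H^1(B_1)$ and strongly in $L^2(B_1)$, and that $\sigma_k=M_k\nabla v_k\rightharpoonup\sigma$ in $L^2(B_1)$. In the second case, $v=0$ below the limit graph.

*Step 2: the limit solves a scalar elliptic equation.* Let $\phi\in C_c^\infty(D)$. For large $k$, both $I_h\phi$ and $I_h(\phi v_k)$ are admissible test functions. They differ from $\phi$ and $\phi v_k$ by $O(1/k)$ in $H^1$. The first gives $\operatorname{div}\sigma=0$ in $D$. The second gives

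$$
\int\phi\,\sigma_k\cdot\nabla v_k=-\int v_k\,\sigma_k\cdot\nabla\phi+o(1)\ \longrightarrow\ -\int v\,\sigma\cdot\nabla\phi=\int\phi\,\sigma\cdot\nabla v .
$$

We have $\sigma_k\cdot\nabla v_k\ge\lambda|\nabla v_k|^2\ge\lambda\Lambda^{-2}|\sigma_k|^2$. Take $\phi\ge0$ and use weak lower semicontinuity. With $p=\nabla v$, we obtain

$$
\sigma\cdot p\ge\lambda|p|^2,\qquad \sigma\cdot p\ge\lambda\Lambda^{-2}|\sigma|^2\qquad\text{a.e. in }D.
$$

In particular, $|\sigma|\le\Lambda^2\lambda^{-1}|p|$. Define

$$
M_\infty=|p|^{-2}\big((\sigma\cdot p)I+\sigma p^{T}-p\,\sigma^{T}\big)
$$

where $p\ne0$, and $M_\infty=\lambda I$ elsewhere. This matrix has ellipticity constant $\lambda$ and norm at most $3\Lambda^2/\lambda$, and $M_\infty\nabla v=\sigma$. Hence $\operatorname{div}(M_\infty\nabla v)=0$ in $D$.

The interior and boundary Hölder estimates [13, Thms. 8.24, 8.25, 8.29] give $\|v\|_{C^{\alpha_1}(B_{1/4})}\le C$. Here $\alpha_1\in(0,1)$ and $C$ depend only on $\lambda$, $\Lambda$ and $\Omega$.

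*Step 3: conclusion.* Pass to a further subsequence. If $B_{2\theta}\subset\Omega_k$ for all $k$, put $t=v(0)$. Otherwise $v$ vanishes somewhere in $\bar B_{2\theta}$, and we put $t=0$. Lemma 3.2, applied to $v_k-t$, gives

$$
\limsup_k\ \theta[\nabla v_k]_\theta\le C\sup_{B_{2\theta}}|v-t|\le C_2\theta^{\alpha_1}.
$$

This contradicts (3.4) if $\alpha=\alpha_1/2$ and $C_2\theta^{\alpha_1/2}<1$. □

*Proof of Theorem 3.1.* Let $h_x$ be the diameter of an element containing $x$. By (2.1), the mesh hypothesis of Lemma 3.3 holds for all $r\ge Kh_x$, with $K=K(\kappa,\gamma,\delta)$. Since $\alpha\le2-n/2$, we also have

$$
r^2[f]_r\le(r/R)^\alpha R^2[f]_R .
$$

Iteration of Lemma 3.3 therefore proves (3.2) for $Kh_x\le r\le R$. After enlarging $C$, it holds for $h_x\le r\le R$.

Let $r<h_x$. By (2.1), the elements meeting $B_r$ have diameters comparable to $h_x$. They lie in a ball $B_s$ with $h_x\le s\le\min\{2h,Ch_x\}$. The gradient is constant on each of them, so $|\nabla v|\le C[\nabla v]_s$ in $B_r$. Thus $N(r)\le C(r/s)N(s)$, which completes the proof of (3.2).

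For (3.3), take $R=r_0$ and $f=u-a_0S_hu$, and apply Morrey's Dirichlet growth theorem. □

**Corollary 3.4.** *Let $B_R(x)\subset\Omega$ and $8h\le R\le r_0$. Let $v\in\mathbb R+Y_h$ satisfy (3.1). For every $t\in\mathbb R$ and $r\le R/2$,*

$$
|v(x)-t|+(R/r)^\alpha[v-v(x)]_r\le C\big([v-t]_R+R^2[f]_R\big).
$$

*Proof.* Lemma 3.2 bounds $R[\nabla v]_{R/2}$ by the right-hand side. Poincaré's inequality on dyadic balls gives $[v-v(x)]_r\le C\sum_{j\ge0}N(2^{-j}r)$. Now apply (3.2) in $B_{R/2}$. The case $r=R/2$ also bounds $|v(x)-t|$. □

## 4. Approximation of the optimal state

The next theorem is the central step. A change of the control of order $\ell$ reduces the constraint violation to almost order $\ell^2$.

**Theorem 4.1.** *There is $\ell_0\in(0,1/e)$ such that, if $\ell\le\ell_0$, one can find $v\in L^2(\Omega)$ for which $d=\bar y-S_h(\bar u+v)$ satisfies*

$$
\|v\|+\|d\|\le C\ell,\qquad |d|\le w+C\ell^2|\log\ell|\quad\text{in }\bar\Omega. \tag{4.1}
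$$

We first localize the approximation property (2.10). Multiplication by a cutoff does not preserve $D(L)$ when $M$ is rough, so we extend functions by duality.

**Lemma 4.2.** *Let $z\in D(L)$, $x\in\bar\Omega$ and $h\le r\le r_0$. There are $\hat z_h\in Y_h$ and a constant $t$, which is zero unless $B_{2r}\subset\Omega$, such that $\hat e=z-t-\hat z_h$ satisfies*

$$
\mathcal B(\hat e,\zeta)=-r^{-2}(\hat e,\zeta)\qquad\forall\zeta\in Y_h(B_r), \tag{4.2}
$$

$$
[\hat e]_r\le C\big(\ell+\ell^2r^{-2}\big)\,m(z;3r). \tag{4.3}
$$

*Proof.* Let $t$ be the mean of $z$ over $B_{2r}$ if $B_{2r}\subset\Omega$, and let $t=0$ otherwise. In both cases $[z-t]_{2r}\le Cr[\nabla z]_{3r}$. Put $L_r=L+r^{-2}$, with homogeneous Dirichlet conditions, and $X=r^{n/2-2}m(z;3r)$.

Let $g\in L^2(\Omega)$ vanish outside $B_r$, and set $\psi=(L_r^*)^{-1}g$. Take a cutoff $\chi$ that equals 1 on $B_{4r/3}$, is supported in $B_{2r}$, and has $|\nabla\chi|\le C/r$. Testing the equation for $\psi$ with $\chi(z-t)\in H_0^1(\Omega)$ gives

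$$
(z-t,g)=\big(Lz+r^{-2}(z-t),\chi\psi\big)+\int_\Omega(z-t)M\nabla\chi\cdot\nabla\psi-\int_\Omega\psi\,M\nabla z\cdot\nabla\chi .
$$

Since $L_r^*\psi=0$ outside $\bar B_r$, Caccioppoli's inequality yields $\|\nabla\psi\|_{L^2(\Omega\setminus B_{4r/3})}\le Cr^{-1}\|\psi\|$. Therefore

$$
|(z-t,g)|\le CX\|\psi\| .
$$

By the Hahn–Banach theorem, there is $f\in L^2(\Omega)$ with $\|f\|\le CX$ and $(z-t,g)=(f,\psi)$ for all such $g$. This means that $\hat z=L_r^{-1}f$ coincides with $z-t$ in $B_r\cap\Omega$.

Energy estimates give $\|L\hat z\|\le2\|f\|$ and $\|\nabla\hat z\|\le Cr\|f\|$. By (2.10), some $\zeta\in Y_h$ satisfies $\|\nabla(\hat z-\zeta)\|\le C(\ell+r\sqrt\ell)\|f\|$. Add to $\zeta$ the Scott–Zhang interpolant [5] of $\hat z-\zeta$. Since $h\le r$, the new $\zeta$ satisfies

$$
\|\nabla(\hat z-\zeta)\|+r^{-1}\|\hat z-\zeta\|\le C(\ell+r\sqrt\ell)\|f\| .
$$

The same approximation property holds for $L_r^*$ and any right-hand side.

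Let $\hat z_h$ be the Galerkin approximation of $\hat z$ for the operator $L_r$. Céa's lemma and the Aubin–Nitsche argument give $\|\hat z-\hat z_h\|\le C(\ell+r\sqrt\ell)^2X$. This proves (4.3), and (4.2) is Galerkin orthogonality. □

The second lemma is a pointwise error estimate. At each scale we split off a discrete solution, as Schatz and Wahlbin [19] do, and we then sum over the scales by Campanato's method.

**Lemma 4.3.** *Let $z\in D(L)$, $z_h\in Y_h$ and $q\in L^2(\Omega)$. Suppose that $d=z-z_h$ satisfies $\mathcal B(d,\zeta)=(q,\zeta)$ for all $\zeta\in Y_h$. If $B_{3R}(x)\subset\Omega$ and $8\ell\le R\le r_0$, then*

$$
|d(x)|\le C\Big([d]_R+R^2[q]_R+\sum_r\big(\ell+\ell^2r^{-2}\big)\,m(z;3r)\Big), \tag{4.4}
$$

*where the sum runs over the radii $r=2^{-j}R\ge\ell$, $j\ge0$.*

*Proof.* Denote the expression in parentheses by $Q$, and put $\omega(r)=\min_{t\in\mathbb R}[d-t]_r$.

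For $8\ell\le r\le R$, take $\hat e$ from Lemma 4.2. The function $d-\hat e$ belongs to $\mathbb R+Y_h$. It solves (3.1) in $B_r$ with right-hand side $q+r^{-2}\hat e$. For $0<\theta\le1/2$, Corollary 3.4 gives

$$
\omega(\theta r)\le C_3\theta^\alpha\omega(r)+C_\theta\big([\hat e]_r+r^2[q]_r\big).
$$

Fix a power $\theta$ of $1/2$ with $C_3\theta^\alpha\le1/2$. Let $r_j=\theta^jR$, and let $J$ be the last index with $r_J\ge8\ell$.

Since $n\le3$, we have $\sum_jr_j^2[q]_{r_j}\le CR^2[q]_R$. Summing the recursion and using (4.3), we obtain $\sum_{j\le J}\omega(r_j)\le CQ$. The means of $d$ over $B_{r_j}$ and $B_{r_{j+1}}$ differ by at most $C\omega(r_j)$. Consequently, $[d]_{r_J}\le CQ$.

Now let $r=r_J$. This radius is comparable to $\ell$, so $m(z;r)\le CQ$. Let $t$ be the mean of $z$ over $B_r$. Poincaré's inequality and (2.2) give $|z(x)-t|+[z-t]_r\le CQ$. The function $z_h$ solves (3.1) with right-hand side $Lz-q$. By Corollary 3.4,

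$$
|z_h(x)-t|\le C\big([d]_r+[z-t]_r+r^2[Lz-q]_r\big)\le CQ .
$$

The triangle inequality completes the proof. □

*Proof of Theorem 4.1.* Throughout, $\ell$ is assumed sufficiently small.

*Step 1: construction.* Define

$$
\rho(x)=c_1\min_{\xi\in\bar\Omega}\Big\{|x-\xi|+\sqrt{w(\xi)+\ell}\Big\}, \tag{4.5}
$$

where $c_1\le1/4$ is fixed so that $\rho\le\min\{r_0,d_0/3\}$ in $\bar\Omega$. The function $\rho$ is $\frac14$-Lipschitz. Lemma 2.4 gives $w(x)\le C(w(\xi)+|x-\xi|^2)$, and hence

$$
c(w+\ell)\le\rho^2\le w+\ell. \tag{4.6}
$$

Put $V=k^2\rho^{-2}$, with $k\ge1$ to be chosen. Let $y_h^*\in Y_h$ be the Galerkin approximation of $\bar y$ for the operator $L+V$. Thus $d=\bar y-y_h^*$ satisfies

$$
\mathcal B(d,\zeta)+(Vd,\zeta)=0\qquad\forall\zeta\in Y_h. \tag{4.7}
$$

Together with the state equation, this shows that

$$
y_h^*=S_h(\bar u+v),\qquad v=(V-a_0)d.
$$

*Step 2: local mean square estimates.* In this step, the constants do not depend on $k$ until $k$ is fixed. Let

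$$
\Theta=\sup_{x\in\bar\Omega}\rho(x)^{-2}[d]_{x,\rho(x)}<\infty .
$$

Fix $x\in\bar\Omega$ and put $r=\rho(x)\ge c\sqrt\ell$. Then $h/r\le C\sqrt\ell$, and $V$ is comparable to $k^2r^{-2}$ in $B_r\cap\Omega$. Take $\hat e$ from Lemma 4.2 with $z=\bar y$. By (2.8), (4.3) and (4.6),

$$
[\hat e]_r\le C\ell r^2 .
$$

By (4.2) and (4.7), the function $g=d-\hat e\in t+Y_h$ satisfies

$$
\mathcal B(g,\zeta)+(Vg,\zeta)=\big((r^{-2}-V)\hat e,\zeta\big)\qquad\forall\zeta\in Y_h(B_r).
$$

Apply Lemma 3.2 and divide by $k^2r^{-2}$. This gives

$$
[g]_{r/2}^2\le C(k^{-2}+\sqrt\ell)[g]_r^2+C[\hat e]_r[g]_r .
$$

By Young's inequality,

$$
[d]_{r/2}\le C\big((k^{-1}+\ell^{1/4})\Theta+k\ell\big)r^2 .
$$

Each set $B_{\rho(x)}(x)\cap\Omega$ is covered by a bounded number of balls $B_{\rho(x_i)/2}(x_i)$ centered in it, and their radii are comparable to $\rho(x)$. Therefore

$$
\Theta\le C(k^{-1}+\ell^{1/4})\Theta+Ck\ell .
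$$

Fix $k$ large and then $\ell_0$ small. We obtain $\Theta\le C\ell$, and so

$$
[d]_{x,\rho(x)}\le C\ell\rho(x)^2,\qquad [Vd]_{x,\rho(x)}\le C\ell\qquad\forall x\in\bar\Omega. \tag{4.8}
$$

Square the second inequality and integrate over $x\in\Omega$. Every $\xi\in\Omega$ belongs to $B_{\rho(x)}(x)$ for all $x\in B_{\rho(\xi)/2}(\xi)\cap\Omega$, a set of measure at least $c\rho(\xi)^n$. Fubini's theorem thus gives $\|Vd\|\le C\ell$. Since $V\ge1$, the first estimate in (4.1) follows.

*Step 3: pointwise estimates.* Let $\operatorname{dist}(x,\Gamma)\ge d_0$. Apply Lemma 4.3 with $z=\bar y$, $q=-Vd$ and $R=\rho(x)$. By (4.8), (2.8) and (4.6),

$$
\begin{aligned}
|d(x)|&\le C\ell R^2+C\sum_r\big(\ell+\ell^2r^{-2}\big)\big(r^2+r^\alpha w(x)^{1-\alpha/2}\big)\\
&\le C\big(\ell\,w(x)+\ell^2|\log\ell|+\ell^\alpha w(x)^{1-\alpha/2}\big).
\end{aligned}
$$

For small $\ell$, Young's inequality bounds this by $w(x)+C\ell^2|\log\ell|$.

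If $\operatorname{dist}(x,\Gamma)<d_0$, then $w(x)\ge w_0$. By (3.3), $\|d\|_{C^\alpha(\bar\Omega)}\le C$. Interpolation with $\|d\|\le C\ell$ gives $\|d\|_{L^\infty}\le C\ell^{2\alpha/(n+2\alpha)}$, which is at most $w_0$ for small $\ell$. □

## 5. Error estimates for the optimal control

The following comparison lemma modifies the standard argument of [10] and [8, Thm. 5.6]. Its feature is that the correction $v$ enters linearly. Only the remaining violation $\delta$ appears under a square root.

**Lemma 5.1.** *Let $\tilde S:L^2(\Omega)\to C_0(\Omega)$ be linear and continuous, and let $\tilde u$ solve (P) with $S$ replaced by $\tilde S$. Suppose that $v\in L^2(\Omega)$ and $\delta\ge0$ are such that $d=\bar y-\tilde S(\bar u+v)$ satisfies $|d|\le w+\delta$. Put $\varphi'=\tilde S^*(\bar y-y_d+\bar\mu)$. Then*

$$
\|\bar u-\tilde u\|\le C\big(\|\bar\varphi-\varphi'\|+\|v\|+\|d\|+\sqrt\delta\big).
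$$

*Proof.* The control $u=0$ is also a Slater point for the modified problem. Hence (2.4) and (2.5) hold for it, with $\tilde y$, $\tilde\varphi$ and $\tilde\mu$. Put

$$
p=\bar u+v-\tilde u,\qquad z=\tilde Sp=\bar y-d-\tilde y .
$$

The two optimality systems give

$$
\nu\|p\|^2=(\nu v+\varphi'-\bar\varphi,p)+(\tilde y-\bar y,z)+\langle\tilde\mu,z\rangle-\langle\bar\mu,z\rangle .
$$

The second term equals $-(z+d,z)$, which is at most $\frac14\|d\|^2$.

By hypothesis, $a-\delta\le\bar y-d\le b+\delta$. The location of the supports of $\tilde\mu^\pm$ then gives $\langle\tilde\mu,z\rangle\le\delta|\tilde\mu|(\Omega)$.

Finally, $a\le\tilde y\le b$, and $|d|\le\delta$ on $\operatorname{supp}\bar\mu$. Hence

$$
-\langle\bar\mu,z\rangle=\langle\bar\mu,\tilde y-\bar y\rangle+\langle\bar\mu,d\rangle\le\delta|\bar\mu|(\Omega).
$$

The claim follows from (2.5) and Young's inequality. □

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\ell\le\ell_0$. Let $\varphi^h=S_h^*(\bar y-y_d+\bar\mu)$ be the Galerkin approximation of the exact adjoint state. Then*

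$$
\|\bar u-\bar u_h\|\le C\big(\|\bar\varphi-\varphi^h\|+\ell\,|\log\ell|^{1/2}\big). \tag{5.1}
$$

*In particular, if $\eta\le\ell_0$, then*

$$
\|\bar u-\bar u_h\|\le C\eta\,|\log\eta|^{1/2}. \tag{5.2}
$$

*Proof.* Theorem 4.1 and Lemma 5.1 give (5.1). For $\|g\|=1$ and $e=(S-S_h)g$, we have

$$
(\bar\varphi-\varphi^h,g)=(\bar y-y_d,e)+\langle\bar\mu,e\rangle. \tag{5.3}
$$

By (2.7) and (2.12), the right-hand side is at most $C\eta$. Since $\ell\le\eta$ and $t|\log t|^{1/2}$ increases on $(0,1/e)$, (5.2) follows. □

**Remark 5.3.** The method therefore converges for every measurable, uniformly elliptic $M$. If the Dirichlet problems for $L$ and $L^*$ are $H^{1+s}$-regular with $0<s\le1$, as for many interface problems, then $\eta\le Ch^s$. For the Laplacian on a nonconvex polygon, suitably graded meshes give $\eta\le Ch$ [3].

For Hölder continuous coefficients, the adjoint error in (5.1) is no larger than the other term. The rate is then governed by $\ell$, which can be as small as $\eta^2$.

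**Theorem 5.4.** *Let Assumptions 2.1 and 2.2 hold, and let $M\in C^{0,\beta}(\bar\Omega)$ with $0<\beta\le1$. If $\ell$ is sufficiently small, then*

$$
\|\bar u-\bar u_h\|\le C\ell\,|\log\ell|^{1/2}.
$$

*If $\Omega$ is also convex, then for sufficiently small $h$,*

$$
\|\bar u-\bar u_h\|\le Ch^{\min\{1,2\beta\}}|\log h|^{1/2}. \tag{5.4}
$$

*Here the constants may also depend on $\beta$ and on the Hölder norm of $M$.*

*Proof. Step 1: a pointwise bound.* Let $g$ and $e$ be as in (5.3). Put $z=Sg$ and $f=Lz$, so that $\|f\|\le C$. By (2.11) and (2.12), $\|e\|\le C\ell$. It remains to estimate $\langle\bar\mu,e\rangle$.

Let $R=\min\{r_0,d_0/3\}$ and $x\in\operatorname{supp}\bar\mu$. With the radii of Lemma 4.3, define

$$
P(x)=1+\sum_r r[f]_{x,3r}.
$$

For $s\le3R$, let $z_s$ solve the homogeneous equation in $B_s$ with the constant matrix $M(x)$ and boundary values $z$. Then

$$
[\nabla(z-z_s)]_s\le C\big(s^\beta[\nabla z]_s+s[f]_s\big).
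$$

Put $E(s)=\min_{p\in\mathbb R^n}[\nabla z-p]_s$. For a sufficiently small fixed power $\theta$ of $1/2$, the interior estimates for $z_s$ give

$$
E(\theta s)\le\tfrac12E(s)+C\big(s^\beta[\nabla z]_s+s[f]_s\big).
$$

Sum over $s_i=3\theta^iR$ and compare successive means of $\nabla z$. This yields

$$
[\nabla z]_{s_{j+1}}\le C+C\sum_{i\le j}\big(s_i^\beta[\nabla z]_{s_i}+s_i[f]_{s_i}\big).
$$

Since $\sum_is_i^\beta\le C$, the discrete Gronwall lemma gives $m(z;3r)\le CrP(x)$ for all radii in (4.4). Lemma 4.3, with $q=-a_0e$, now shows that

$$
|e(x)|\le C\ell+CP(x)\sum_r\big(\ell r+\ell^2/r\big)\le C\ell P(x). \tag{5.5}
$$

*Step 2: integration against the multiplier.* Let $\mu_r(\xi)=r^{-n}|\bar\mu|(B_r(\xi))$. We have $[f]_{x,3r}\le C[f]_{\xi,4r}$ for $|x-\xi|<r$. Hence

$$
\int[f]_{x,3r}\,d|\bar\mu|(x)\le C\int_{\mathbb R^n}[f]_{\xi,4r}\,\mu_r(\xi)\,d\xi\le C\|\mu_r\|_{L^2(\mathbb R^n)} .
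$$

By (2.5) and (2.6),

$$
\begin{aligned}
\sum_rr^2\|\mu_r\|_{L^2(\mathbb R^n)}^2&\le C\iint\sum_{r>|x-x'|/2}r^{2-n}\,d|\bar\mu|(x)\,d|\bar\mu|(x')\\
&\le C\iint\Phi(x-x')\,d|\bar\mu|(x)\,d|\bar\mu|(x')\le C .
\end{aligned}
$$

There are at most $C|\log\ell|$ radii. The Cauchy–Schwarz inequality therefore gives $\int P\,d|\bar\mu|\le C|\log\ell|^{1/2}$. Together with (5.5), (5.3) and (5.1), this proves the first assertion.

*Step 3: the size of $\ell$ on a convex domain.* Extend $M$ to $\mathbb R^n$ by composing it with the projection onto $\bar\Omega$, and mollify at scale $h$. The resulting matrix $M_h$ has the same ellipticity and Hölder bounds, and

$$
|M-M_h|\le Ch^\beta,\qquad |\nabla M_h|\le Ch^{\beta-1}.
$$

For $z\in D(L)$, let $z_1\in H_0^1(\Omega)$ solve $-\operatorname{div}(M_h\nabla z_1)=Lz$. Then $\|\nabla(z-z_1)\|\le Ch^\beta\|\nabla z\|$. Moreover, $z_1\in H^2(\Omega)$ by [15, Thm. 3.2.1.2], since the skew part of $M_h$ contributes only a first-order term.

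On convex domains, $\|D^2\zeta\|\le\|\Delta\zeta\|$ for $\zeta\in H^2\cap H_0^1$. Convexity is preserved by linear changes of variables. Freezing the coefficients on a partition of unity, whose size depends only on the ellipticity and Hölder bounds, we obtain

$$
\|D^2z_1\|\le C\big(\|M_h:D^2z_1\|+\|\nabla z_1\|\big)\le C\big(\|Lz\|+h^{\beta-1}\|\nabla z\|\big).
$$

Consequently,

$$
\|\nabla(z-I_hz_1)\|\le C\big(h\|Lz\|+h^\beta\|\nabla z\|\big).
$$

The same argument applies to $L^*$. Thus $\ell\le Ch^{\min\{1,2\beta\}}$, and (5.4) follows. □

## 6. An extension to perturbed coefficients

For a perturbation of $M$, the usual argument gives only Hölder continuity of the optimal control with exponent $1/2$. The construction of Section 4 removes this square root as well.

**Theorem 6.1.** *Let $M$ and $\tilde M$ satisfy Assumption 2.1 with the same remaining data, and let $\bar u$ and $\tilde u$ be the corresponding optimal controls. Then*

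$$
\|\bar u-\tilde u\|\le C\|M-\tilde M\|_{L^\infty(\Omega)} .
$$

*Proof.* Let $\varepsilon=\|M-\tilde M\|_{L^\infty}>0$. Both controls are bounded in $L^2(\Omega)$, so we may assume that $\varepsilon$ is small. Let $\tilde L$ and $\tilde S$ be the operators associated with $\tilde M$.

Define $\rho$ by (4.5) with $\ell$ replaced by $\varepsilon^2$, and put $V=k^2\rho^{-2}$. Let $y^*\in H_0^1(\Omega)$ solve

$$
(\tilde L+V)y^*=(L+V)\bar y .
$$

With $d=\bar y-y^*$ and $v=(V-a_0)d$, we have $y^*=\tilde S(\bar u+v)$ and

$$
(\tilde L+V)d=\operatorname{div}\big((M-\tilde M)\nabla\bar y\big).
$$

Let $r=\rho(x)$. Test the last equation with $\phi^2d$, where $\phi$ is the cutoff from Lemma 3.2. By (2.8),

$$
k^2[d]_{r/2}^2\le C[d]_r^2+C\varepsilon^2r^2[\nabla\bar y]_r^2\le C[d]_r^2+C\varepsilon^2r^4 .
$$

For a large fixed $k$, the covering argument leading to (4.8) gives

$$
[d]_{x,\rho(x)}\le C\varepsilon\rho(x)^2,\qquad \|v\|+\|d\|\le C\varepsilon. \tag{6.1}
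$$

Suppose that $\operatorname{dist}(x,\Gamma)\ge d_0$. By (6.1) and (2.8), $[\tilde Ly^*]_r\le C$ and $[y^*-\bar y(x)]_r\le Cr^2$. Applying (2.2) to $y^*-\bar y(x)$ and to $\bar y-\bar y(x)$, we get $|d|_{C^\alpha(B_{r/2})}\le Cr^{2-\alpha}$. Interpolation with (6.1) gives, for small $\varepsilon$,

$$
|d(x)|\le C\varepsilon^{2\alpha/(n+2\alpha)}\rho(x)^2\le w(x)+\varepsilon^2 .
$$

Near $\Gamma$ the same conclusion follows from global interpolation, as in the proof of Theorem 4.1.

Finally, $\|\nabla(S-\tilde S)g\|\le C\varepsilon\|g\|$. By (2.7) and duality, $\|\bar\varphi-\tilde S^*(\bar y-y_d+\bar\mu)\|\le C\varepsilon$. Lemma 5.1 with $\delta=\varepsilon^2$ completes the proof. □

## 7. Sharpness of the order

The constant in (5.4) is uniform over bounded sets of coefficients and data. In this sense, the exponent cannot be raised for $\beta\le1/2$.

**Proposition 7.1.** *Let $0<\beta\le1/2$ and $a_0=0$, and let $\nu$ be sufficiently large. For every sufficiently fine quasi-uniform mesh there are a scalar coefficient $M$ with $\frac12\le M\le\frac32$ and $\|M\|_{C^{0,\beta}(\bar\Omega)}\le C$, and a target with $\|y_d\|\le1$, such that*

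$$
\|\bar u-\bar u_h\|\ge ch^{2\beta}.
$$

*Proof.* Each element $T$ contains a ball of radius $c_2h$. Let $\psi_T$ be a fixed nonzero radial function in $C_c^\infty(B_1)$, rescaled to that ball. Put

$$
M=1+h^{1+\beta}\sum_T\partial_1\psi_T .
$$

For small $h$, this coefficient has the stated bounds.

Let $z_h=S_h1$ and $e=(S-S_h)1$. The mean of $M$ over each element is 1, so $z_h$ is the Galerkin solution for the Laplacian. In particular, $\|\partial_1z_h\|\ge c\|z_h\|\ge c$. By radial symmetry,

$$
h^{1+\beta}\,\partial_1z_h|_T\,\|\partial_1\psi_T\|^2=\mathcal B(z_h,\psi_T)=(1,\psi_T)-\mathcal B(e,\psi_T).
$$

Divide by $\|\partial_1\psi_T\|$, square, and sum over $T$. This gives $h^\beta\|\partial_1z_h\|\le C(h+\|\nabla e\|)$, and hence $\|\nabla e\|\ge ch^\beta$. Since $(1,e)=\mathcal B(e,e)$, the operator norm in $L^2(\Omega)$ satisfies $\|S-S_h\|\ge ch^{2\beta}$.

By (3.3), the constraints are inactive in both problems when $\|y_d\|$ equals a small fixed constant. Then $\bar u=F(S)y_d$ and $\bar u_h=F(S_h)y_d$, where $F(t)=t/(\nu+t^2)$. The norms of $S$ and $S_h$ are at most a constant $K=K(\Omega)$. If $\nu\ge10K^2$, the power series of $F$ gives

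$$
\nu\|F(S)-F(S_h)\|\ge\Big(1-\sum_{j\ge1}(2j+1)10^{-j}\Big)\|S-S_h\|\ge\tfrac12\|S-S_h\| .
$$

It remains to choose $y_d$ in a direction that almost attains the norm on the left. □

We make no claim that the logarithmic factors are necessary, or that (5.2) is sharp for each individual coefficient.
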